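# Generalized Nash Equilibrium Seeking Over Digraphs With a Game-Independent Multiplier Gain

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article considers strongly monotone, Lipschitz games with affine coupling equalities over a fixed, strongly connected digraph. It asks whether the gain that coordinates the players' multipliers must be tuned to the game when the action-estimation gain is large. For the two-state proportional-integral filter of Zhu, Yu, Ren, Wen, and Gu, a frequency-domain condition is given that is necessary and sufficient over a class of games, apart from its boundary case. A game-independent gain exists exactly when the digraph is detailed-balanced. On every other digraph, each fixed gain is destabilized by a potential game. A three-state filter is then proposed that converges in all the games considered, with a multiplier gain depending only on a spectral gap. Among time-invariant linear filters built from the Laplacian, two states cannot achieve this on all balanced digraphs with a given gap bound. Moreover, no fixed filter of this kind, of any order, works on all directed rings, even for weakly coupled games.**

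***Index Terms*—Coupling constraints, digraphs, generalized Nash equilibrium (GNE), minimal order, passivity.**

## I. Introduction

Players who share a resource must agree on its price. In distributed GNE seeking, each player therefore keeps a copy of the multiplier of the shared constraint [2], in addition to estimates of the other players' actions [3]. The copies are usually coordinated by a proportional-integral (PI) filter.

Over undirected graphs, such filters are passive and need no tuning [4], [5]. Over digraphs, the corresponding saddle-point flow can be unstable [6], and sufficient gain conditions have been derived for optimization [6], [7] and for aggregative games [8]. For separable strongly convex costs, gains are selected in [9] from the passivity indices of the agents. Unbalanced digraphs are handled by estimating a left eigenvector [10]–[12].

Zhu *et al.* [1] treated general games with coupling equalities over balanced and unbalanced digraphs. Their lower bound on the multiplier gain grows with the size of the constraint matrices relative to the monotonicity constant of the game. These quantities involve the private data of all players. It is natural to ask whether this dependence comes from the proof, from the particular filter, or from directed communication itself. To the best of our knowledge, this question has not been studied.

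This article shows that the dependence on the game comes from the filter, whereas some dependence on the digraph is unavoidable for linear filters built from the Laplacian. The contributions are as follows. Throughout, the games are strongly monotone and Lipschitz, and the action-estimation gain is sufficiently large.

1) The admissible multiplier gains of the dynamics in [1] are characterized, apart from a boundary case. They are independent of the game exactly on detailed-balanced digraphs. Otherwise, the critical gain is asymptotically linear in the coupling strength, with an explicit slope. On a directed ring of $N$ players, the slope is about $N/(4\pi)$, whereas the condition in [1] has slope of order $N^3$.

2) One additional state per constraint removes the dependence of the multiplier gain on the game, on every strongly connected digraph. Both convergence theorems allow local action sets on unbalanced digraphs, a case left open in [1].

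3) Among time-invariant linear filters built from the Laplacian, order three is minimal for game independence on balanced digraphs with a given gap bound. Without such a bound no order suffices, even if the coupling strength is known to be small.

The closest negative results are [13], which excludes one-state algorithms for distributed optimization, and [14], which shows that second-order consensus with fixed relative feedback fails on long directed rings. The ring result below covers filters of every order and any number of communication hops. The necessity arguments follow the idea of converse passivity theorems [15], with the added requirement that the destabilizing system be a game.

Section II introduces the setting, and Section III states the results. Section IV works out two examples, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries and Game Formulation

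*Notations:* Let $\imath=\sqrt{-1}$ and $\mathbb C_+=\{s:\operatorname{Re}s>0\}$. The conjugate transpose of $v$ is $v^H$, the Euclidean norm is $\|\cdot\|$, and $1_N$ is the all-ones vector. An $N\times N$ matrix acts on stacked vectors through its Kronecker product with an identity matrix. The projection onto a closed convex set $K$ is $P_K$, and its normal cone is $N_K$.

### A. Graph Theory

Player $i$ receives information from player $j$ when $a_{ij}>0$. The digraph is fixed and strongly connected, with Laplacian $L$ satisfying $L1_N=0$. Let $\xi>0$ satisfy $\xi^TL=0$, and put

$$\Xi=\operatorname{diag}(\xi),\quad \theta=\xi^T1_N,\quad \langle u,v\rangle_\xi=u^H\Xi v,\quad \Pi=I-1_N\xi^T/\theta .$$

Thus $\Pi$ is the $\xi$-orthogonal projector onto $\mathcal D=\{v:\xi^Tv=0\}$. Let $\rho>0$ be the second smallest eigenvalue of $(\Xi L+L^T\Xi)/2$. The *gap* $\delta>0$ is the largest number such that

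$$\operatorname{Re}\langle v,Lv\rangle_\xi\ge\delta\|\Pi v\|_\xi^2\quad\text{for all }v .$$

The group inverse $L^\#$ inverts $L$ on $\mathcal D$ and annihilates $1_N$.

The digraph is *balanced* if $1_N^TL=0$, and *detailed-balanced* if $\Xi L$ is symmetric. Undirected graphs and two-node digraphs are detailed-balanced.

### B. Shortage of Passivity

For a proper real rational square matrix $G$, define

$$\nu(G)=\max\Big\{0,\ \sup_{s\in\mathbb C_+,\ \|v\|=1}-\operatorname{Re}\,v^HG(s)v\Big\},$$

where poles are omitted from the supremum. A pole in $\mathbb C_+$ gives $\nu(G)=\infty$. The positive real lemma, applied to $G+\nu(G)I$, gives the following statement.

*Lemma 1 ([16, Lemma 6.2]):* If $\nu(G)<\infty$, every minimal realization of $G$ with input $u$ and output $\lambda$ has a positive definite quadratic form $V$ such that $\dot V\le\lambda^Tu+\nu(G)\|u\|^2$.

### C. Game Formulation

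Player $i$ minimizes $f_i(x_i,x_{-i})$ over $x_i\in\Omega_i\subset\mathbb R^{n_i}$, subject to the shared constraint $\sum_iB_ix_i=\sum_ib_i$. Let $n=\sum_in_i$, $\Omega=\prod_i\Omega_i$, $B=[B_1,\dots,B_N]$, and $F(x)=\operatorname{col}(\nabla_if_i(x))$.

*Assumption 1:* Each $\Omega_i$ is closed and convex, and an interior point of $\Omega$ satisfies the shared constraint.

*Assumption 2:* Each $f_i$ is convex and continuously differentiable in $x_i$. The map $F$ is $m$-strongly monotone and $M$-Lipschitz on $\mathbb R^n$.

Under these assumptions there is a unique variational GNE $x^*$, and a multiplier $\lambda^*$ such that [2]

$$0\in F(x^*)+B^T\lambda^*+N_\Omega(x^*),\qquad Bx^*=\textstyle\sum_ib_i. \tag{1}$$

Put $\beta=\max_i\|B_i\|$. The ratio $\gamma=\beta^2/m$ is called the *coupling strength*. A game is called a *potential game* if $F$ is a gradient.

## III. GNE Seeking via Linear Multiplier Filters

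Player $i$ keeps an estimate $y^i$ of the action profile and a multiplier $\lambda_i$. As in [1], it runs

$$\begin{aligned}
\dot w_i^i&=-w_i^i+y_i^i-g_i\big(\nabla_if_i(y^i)+B_i^T\lambda_i\big)-\varepsilon\textstyle\sum_ja_{ij}(y_i^i-y_i^j),\\
\dot y_{-i}^i&=-\varepsilon\textstyle\sum_ja_{ij}(y_{-i}^i-y_{-i}^j),\qquad x_i=y_i^i=P_{\Omega_i}(w_i^i).
\end{aligned}\tag{2}$$

The weights $g_i$ are chosen in one of two ways.

- (W1) The digraph is balanced, $\xi=1_N$, and $g_i\equiv1$.
- (W2) The digraph need not be balanced, $\theta=1$, and $g_i=1/\mu_i^i$. Here $\dot\mu_i=-\sum_ja_{ij}(\mu_i-\mu_j)$, and $\mu_i(0)$ is the $i$th unit vector of $\mathbb R^N$.

In both cases $g_i(t)>0$, and $\xi_ig_i(t)\to1$ exponentially. The multipliers are produced by a linear *filter* with input $u_i=\xi_ig_i(B_ix_i-b_i)$, one copy being used for each scalar constraint. Let $u_i^*=B_ix_i^*-b_i$. A tilde denotes the deviation from equilibrium.

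The next two lemmas reduce convergence and divergence to the shortage of passivity of the filter.

*Lemma 2:* Let Assumptions 1 and 2 hold. Suppose that the filter $\dot\eta=\mathsf A\eta+\mathsf Bu$, $\lambda=\mathsf C\eta$ has an equilibrium with input $u^*$ and output $1_N\otimes\lambda^*$. Suppose also that a positive definite quadratic form $V_2(\tilde\eta)$ satisfies

$$\dot V_2\le\tilde\lambda^T\tilde u+\nu\|\tilde u\|^2$$

for all inputs, where $0\le\nu\beta^2<m$. If

$$\varepsilon>\frac{M^2}{\rho\,(m-\nu\beta^2)}, \tag{3}$$

then all states are bounded and $y^i(t)\to x^*$ for every $i$.

The convergence is exponential if, in addition, $\Omega=\mathbb R^n$, $B$ has full row rank, and every eigenvector of $\mathsf A$ whose eigenvalue has nonnegative real part has a nonzero output of the form $1_N\otimes\lambda_0$.

*Proof:* See Appendix A. □

*Lemma 3:* Let $N\ge3$, $g_i\equiv1/\xi_i$, and $m,\beta>0$. Let the filter have a proper real rational transfer matrix $G$ and zero initial state.

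1) If $\beta^2\nu(G)>m$, there is an $m$-strongly monotone quadratic game with $\Omega_i=\mathbb R^2$, $B_i=\beta I_2$, and $b_i=0$ that has the following property. For every sufficiently large $\varepsilon$, the closed loop has an eigenvalue in $\mathbb C_+$, and $x(t)$ is unbounded for some initial estimates.

2) Put $T(s)=\theta sI+\beta^2G(s)$. If $v^HT(s_0)v$ is real and less than $-m$ for some unit vector $v$ and some $s_0\in\mathbb C_+$, the same conclusion holds with a potential game.

*Proof:* See Appendix B. □

### A. GNE Seeking With the Two-State Filter

The filter of [1], with gain $a>0$, is

$$\begin{aligned}
\dot\lambda_i&=g_i(B_ix_i-b_i)-a\textstyle\sum_ja_{ij}(\lambda_i-\lambda_j)-z_i,\\
\dot z_i&=a\textstyle\sum_ja_{ij}(\lambda_i-\lambda_j),\qquad \sum_i\xi_iz_i(0)=0.
\end{aligned}\tag{4}$$

Under (W1), equations (2) and (4) are the dynamics [1, (6)]. Under (W2) with $\Omega=\mathbb R^n$, they are [1, (14)]. The transfer matrix from $u$ to $\lambda$ is

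$$G_a(s)=\big(s\Xi+a(1+1/s)\Xi L\big)^{-1}. \tag{5}$$

Write $\nu(a)=\nu(G_a)$. For a given weighting, this number depends only on $a$ and the digraph.

*Theorem 1:* Consider (2) and (4) under (W1) or (W2).

1) If a game satisfies Assumptions 1 and 2 and $\gamma\nu(a)<1$, then $y^i(t)\to x^*$ for every $i$ whenever (3) holds with $\nu=\nu(a)$. The convergence is exponential if $\Omega=\mathbb R^n$ and $B$ has full row rank.

2) If $m,\beta>0$ and $\beta^2\nu(a)>m$, there is an $m$-strongly monotone quadratic game with $\Omega_i=\mathbb R^2$ and $B_i=\beta I_2$ such that, for every sufficiently large $\varepsilon$, the actions are unbounded for some admissible initial state.

*Proof:* See Appendix C. □

*Remark 1:* The condition $\gamma\nu(a)<1$ is therefore exact for the class of games with given $m$ and $\beta$ and unrestricted $M$. The case $\gamma\nu(a)=1$ is not decided. If compact local sets with the equilibrium in their interior are added to the game in part 2), the equilibrium remains unstable.

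To evaluate $\nu(a)$, put $\xi_{\min}=\min_i\xi_i$ and

$$\Gamma=L^\#\Xi^{-1},\qquad \chi=\tfrac12\max_{\|v\|=1}\big(|v^H\Gamma v|-\operatorname{Re}\,v^H\Gamma v\big).$$

*Theorem 2:* The following statements hold.

1) If the digraph is detailed-balanced, then $\nu(a)=0$ for every $a>0$.

2) Otherwise, there is $c>0$ such that $\nu(a)\ge c\min\{a^{-1},a^{-1/2}\}$ for every $a>0$. Moreover, for every $a,m>0$ and all sufficiently large $\beta$, the divergent game in Theorem 1 can be taken to be a potential game.

3) If $a\delta>1$, then $\nu(a)\le1/\big(2\xi_{\min}(a\delta-1)\big)$. Furthermore, $a\nu(a)\to\chi$ as $a\to\infty$.

*Proof:* See Appendix D. □

Part 1) is the familiar passivity of PI filters on undirected graphs [4], [5]. Part 2) shows that it extends to no digraph other than the detailed-balanced ones.

*Corollary 1:* Every $a>\delta^{-1}\big(1+\gamma/(2\xi_{\min})\big)$ satisfies $\gamma\nu(a)<1$. If the digraph is not detailed-balanced, then $\chi>0$, and the critical gain is asymptotic to $\chi\gamma$. Precisely, for each $\tau\in(0,1)$ and all large $\gamma$,

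$$a\ge(1+\tau)\chi\gamma\ \Rightarrow\ \gamma\nu(a)<1,\qquad a\le(1-\tau)\chi\gamma\ \Rightarrow\ \gamma\nu(a)>1 .$$

*Proof:* The first claim follows from part 3), and parts 2) and 3) give $\chi\ge c>0$. Choose $a_0$ such that $|a\nu(a)-\chi|<\tau\chi$ for $a\ge a_0$. This settles all gains $a\ge a_0$. On $(0,a_0]$, part 2) bounds $\nu(a)$ away from zero, so $\gamma\nu(a)>1$ for large $\gamma$. □

### B. GNE Seeking With a Three-State Filter

The defect of (4) is visible in (5). The residue $a\Xi L$ of $G_a^{-1}$ at $s=0$ is not symmetric, and its skew part dominates at low frequencies. The following filter replaces this residue by the symmetric matrix $\Xi\Pi$:

$$\begin{aligned}
\dot\lambda_i&=g_i(B_ix_i-b_i)-a\textstyle\sum_ja_{ij}(\lambda_i-\lambda_j)-z_i,\\
\dot z_i&=d_i,\\
\dot d_i&=a\textstyle\sum_ja_{ij}\big((\lambda_i-d_i)-(\lambda_j-d_j)\big),\qquad z_i(0)=d_i(0)=0.
\end{aligned}\tag{6}$$

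The last equation is the standard dynamic average consensus estimator [17], in which $\lambda_i-d_i$ tracks the weighted mean of the multipliers. Thus $z_i$ integrates the deviation from this mean, instead of the Laplacian disagreement.

*Theorem 3:* Consider (2) and (6) under (W1) or (W2), and let $a>1/\delta$. For every game satisfying Assumptions 1 and 2 and every $\varepsilon>M^2/(m\rho)$, all states are bounded and $y^i(t)\to x^*$ for every $i$. The convergence is exponential if $\Omega=\mathbb R^n$ and $B$ has full row rank.

*Proof:* It suffices to examine one scalar constraint. The vectors $z$ and $d$ stay in $\mathcal D$. An equilibrium is given by $\lambda=\lambda^*1_N$, $d=0$, and $z=\Xi^{-1}u^*$, which lies in $\mathcal D$ by (1). Put $\zeta=a^{-1}L^\#d$ and $\psi=\tilde z+\zeta$. Then

$$\dot{\tilde\lambda}=\Xi^{-1}\tilde u-aL\tilde\lambda-\psi+\zeta,\qquad \dot\psi=\Pi\tilde\lambda,\qquad \dot\zeta=\Pi\tilde\lambda-aL\zeta .$$

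Let $V_2=\frac12\big(\|\tilde\lambda\|_\xi^2+\|\psi\|_\xi^2+\|\zeta\|_\xi^2\big)$. Since $\psi,\zeta\in\mathcal D$, the terms containing $\psi$ cancel, and

$$\begin{aligned}
\dot V_2&=\tilde\lambda^T\tilde u-a\langle\tilde\lambda,L\tilde\lambda\rangle_\xi-a\langle\zeta,L\zeta\rangle_\xi+2\langle\Pi\tilde\lambda,\zeta\rangle_\xi\\
&\le\tilde\lambda^T\tilde u-(a\delta-1)\big(\|\Pi\tilde\lambda\|_\xi^2+\|\zeta\|_\xi^2\big).
\end{aligned}$$

When $\tilde u=0$, the identities $\Pi\tilde\lambda\equiv\zeta\equiv0$ force $\psi\equiv0$. By LaSalle's principle, the free motion on $\mathcal D^3$ is exponentially stable. The only remaining mode is a constant common multiplier. Lemma 2 now applies with $\nu=0$. □

*Remark 2:* Neither gain depends on the constraints, and $a$ does not depend on the game at all. The gain $\varepsilon$ still depends on $m$ and $M$. With (4), one could reduce $\gamma$ by rescaling the constraint, but choosing the scale requires a bound on $\gamma$.

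The price of (6) is that $d_i$ must also be broadcast. As with (4), the initialization matters: a nonzero value of $\xi^Td(0)$ would make $\xi^Tz$ drift linearly.

### C. Limits of Linear Filters

This subsection uses (W1). A *linear filter of order $r$* is a system

$$\dot\eta=\mathsf A(L)\eta+\mathsf B(L)u,\qquad \lambda=\mathsf C(L)\eta+\mathsf D(L)u,\qquad\eta(0)=0, \tag{7}$$

where $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ are fixed matrices of real polynomials, of sizes $r\times r$, $r\times1$, $1\times r$, and $1\times1$, evaluated entrywise at $L$. The degrees, and hence the number of hops, are arbitrary. Filters (4) and (6) have orders two and three. The transfer matrix of (7) is $h(s,L)$, where

$$h(s,\ell)=\mathsf C(\ell)\big(sI-\mathsf A(\ell)\big)^{-1}\mathsf B(\ell)+\mathsf D(\ell).$$

For $\bar\gamma\in(0,\infty]$, the filter is called *$\bar\gamma$-valid* on a digraph if the following holds. For every game satisfying Assumptions 1 and 2 with $\Omega=\mathbb R^n$ and $\gamma<\bar\gamma$, and every sufficiently large $\varepsilon$, one has $x(t)\to x^*$ from all initial estimates. The threshold on $\varepsilon$ may depend on the game and the digraph.

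*Lemma 4:* Suppose that (7) is $\bar\gamma$-valid on a circulant digraph with $N\ge3$. Let $\ell$ be an eigenvalue of $L$.

1) The function $h(\cdot,\ell)$ has no pole in $\mathbb C_+$, and $\operatorname{Re}h(s,\ell)\ge-1/\bar\gamma$ there.

2) As $s\downarrow0$, one has $h(s,\ell)\to0$ if $\ell\ne0$, and $|h(s,0)|\to\infty$.

*Proof:* Lemma 3 gives $\nu(h(\cdot,L))\le1/\bar\gamma$. Testing with an eigenvector proves 1).

For 2), identify $\mathbb R^2$ with $\mathbb C$. Take $f_i=\frac m2|x_i|^2$ and $B_i=\beta I_2$ with $0<\beta^2<\bar\gamma m$. Let $b=\operatorname{col}(b_i)$ be a Fourier eigenvector for $\ell$, and let $y(0)=0$. The diagonal entries of $(sI+\varepsilon L)^{-1}$ all equal one function $\varphi(s)$, and $1/\varphi(s)\to0$ as $s\to0$. The Laplace transform $\hat x$ satisfies $\hat x=-\varphi\,(m\hat x+\beta\hat\lambda)$ and $\hat\lambda=h(s,L)(\beta\hat x-b/s)$. Hence

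$$s\hat x(s)=\frac{\beta h(s,\ell)}{1/\varphi(s)+m+\beta^2h(s,\ell)}\,b .$$

The GNE is $0$ if $\ell\ne0$ and $b/\beta$ if $\ell=0$. The final value theorem gives 2). □

Pole and zero conditions like those in 2) appear in [13] for distributed optimization.

Let $S$ be the cyclic shift matrix. The *directed ring* has $L=I-S$. The *triangle* with weights $\alpha,\alpha'>0$ has $N=3$ and $L=\alpha(I-S)+\alpha'(I-S^2)$.

*Theorem 4:* The following statements hold.

1) No linear filter of order at most two is $\infty$-valid on all triangles whose weights lie in a given nonempty open set. Consequently, for every $\delta_0>0$, the least order of a filter that is $\infty$-valid on all balanced digraphs with $\delta>\delta_0$ is exactly three.

2) For every $\bar\gamma>0$, a linear filter of any order is $\bar\gamma$-valid on at most finitely many directed rings.

*Proof:* See Appendix E. □

*Remark 3:* Part 1) does not exclude a two-state filter tailored to one exactly known digraph. Neither part covers adaptive gains or filters that use the players' labels.

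## IV. Illustrative Examples

Both examples use (W1) and are computed in closed form.

*Example 1:* On the directed ring, $\Gamma$ is normal, with nonzero eigenvalues $(1-e^{2\pi\imath k/N})^{-1}$. Each has real part $1/2$. The function $|\zeta|-\operatorname{Re}\zeta$ is convex, so its maximum over the numerical range is attained at an eigenvalue. Therefore

$$\chi=\frac14\Big(\frac1{\sin(\pi/N)}-1\Big)\sim\frac N{4\pi}.$$

By Corollary 1, the critical gain of (4) is asymptotic to $\chi\gamma$ as $\gamma\to\infty$. Condition (13) of [1] requires $a>N\gamma/(1-\cos(2\pi/N))$, whose slope is about $N^3/(2\pi^2)$. For (6), every $a>1/(1-\cos(2\pi/N))$ suffices, whatever the value of $\gamma$.

*Example 2:* Take the directed ring with $N=3$, and let $a=1$. For the eigenvalue $\ell=(3-\imath\sqrt3)/2$ and $s=\imath\sqrt3/6$,

$$s+\ell(1+1/s)=-\frac32-\frac{10\sqrt3}{3}\imath .$$

The reciprocal has real part $-18/427$, so $\nu(1)>1/24$. Hence (4) diverges in some game of coupling strength $24$ for every sufficiently large $\varepsilon$. Since $\delta=\rho=3/2$, filter (6) with the same gain converges in every game satisfying Assumptions 1 and 2 once $\varepsilon>2M^2/(3m)$.

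## V. Conclusion

For strongly monotone games with coupling equalities, the PI multiplier filter must be tuned to the game precisely when the digraph is not detailed-balanced. A third state removes this requirement. Within the class (7), neither that state nor all dependence on the digraph can be dispensed with.

The exact gain for (4) under a prescribed bound on $M/m$ remains to be found. Inequality constraints and switching digraphs are also not treated here.

## Appendix A
## Proof of Lemma 2

Below, $c$, $C$, and $\kappa$ are positive constants that may change from line to line. Put $w^i=(w_i^i,y_{-i}^i)$ and $\tilde y^i=y^i-x^*$. Following [1, Lemma 1], the function

$$V_1=\tfrac12\textstyle\sum_i\xi_i\big(\|w^i-x^*\|^2-\|w^i-y^i\|^2\big)$$

satisfies $\nabla_{w^i}V_1=\xi_i\tilde y^i$ and $V_1\ge\frac12\sum_i\xi_i\|\tilde y^i\|^2$.

Let $\bar y=\frac1N\sum_iy^i$ and $y^\perp=y-1_N\otimes\bar y$. The projection gives $(\tilde y^i)^T(w^i-y^i)\ge0$. Condition (1) gives $\tilde x_i^T(\nabla_if_i(x^*)+B_i^T\lambda^*)\ge0$ for each $i$. Therefore

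$$\dot V_1\le-\sum_i\xi_ig_i\,\tilde x_i^T\big(\nabla_if_i(y^i)-\nabla_if_i(x^*)+B_i^T\tilde\lambda_i\big)-\varepsilon\rho\|y^\perp\|^2 .$$

Both $\|\operatorname{col}(\nabla_if_i(y^i))-F(\bar y)\|$ and $\|F(\bar y)-F(x)\|$ are at most $M\|y^\perp\|$. Also,

$$\tilde u_i=B_i\tilde x_i+(\xi_ig_i-1)(B_ix_i-b_i),\qquad|\xi_ig_i-1|\le Ce^{-\kappa t}.$$

In the derivative of $V=V_1+V_2$, the terms $\tilde x_i^TB_i^T\tilde\lambda_i$ cancel up to exponentially decaying factors. This leaves

$$\dot V\le-(m-\nu\beta^2)\|\tilde x\|^2+2M\|\tilde x\|\|y^\perp\|-\varepsilon\rho\|y^\perp\|^2+Ce^{-\kappa t}(1+V).$$

By (3), the quadratic form on the right is negative definite. Since $\|\tilde y\|\le C(\|\tilde x\|+\|y^\perp\|)$,

$$\dot V\le-c\|\tilde y\|^2+Ce^{-\kappa t}(1+V). \tag{8}$$

Gronwall's inequality shows that $V$ is bounded, and then (8) gives $\tilde y\in L^2$. Each $w_i^i$ obeys a stable linear equation with bounded input, so $w$ and $\dot w$ are bounded. Thus $y$ is uniformly continuous, and Barbalat's lemma gives $\tilde y\to0$.

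Now impose the additional hypotheses. Then $w=y$, and $V$ is a positive definite quadratic form of $X=(\tilde y,\tilde\eta)$. Write $\dot X=\mathsf A_0X+\phi$, where $\mathsf A_0$ represents the system

$$\dot{\tilde y}_i^i=-\xi_i^{-1}B_i^T\tilde\lambda_i,\qquad\dot{\tilde y}_{-i}^i=0,\qquad\dot{\tilde\eta}=\mathsf A\tilde\eta .$$

By the boundedness just proved, $\|\phi\|\le C\|\tilde y\|+Ce^{-\kappa t}$.

The matrix $\mathsf A_0$ is detectable from $\tilde y$. Indeed, an undetectable eigenvector would give $\tilde\lambda=1_N\otimes\lambda_0\ne0$ with $B^T\lambda_0=0$, contrary to the rank assumption. Output injection therefore yields a positive definite quadratic form $V_3$ with

$$\dot V_3\le-\|X\|^2+C\|\tilde y\|^2+Ce^{-\kappa t}.$$

For small $\sigma>0$, the function $W=V+\sigma V_3$ satisfies $\dot W\le-cW+Ce^{-\kappa t}$ by (8). Hence $X\to0$ exponentially. ■

## Appendix B
## Proof of Lemma 3

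Identify $\mathbb R^2$ with $\mathbb C$. If $A\in\mathbb C^{N\times N}$ has a real diagonal, then $F(x)=Ax$ is the pseudogradient of the costs

$$f_i=\tfrac12A_{ii}|x_i|^2+\operatorname{Re}\big(\bar x_i\textstyle\sum_{j\ne i}A_{ij}x_j\big).$$

We first construct such a matrix with $A+A^H\succeq2mI$ for which $A+T(s_0)$ is singular at some $s_0\in\mathbb C_+$.

*Step 1: Choice of $s_0$ in part 1).* Suppose that $\operatorname{Re}v^HT(s)v\ge-m$ for all unit vectors $v$ and all $s\in\mathbb C_+$ that are not poles. Then $G$ has no pole in $\mathbb C_+$. For $\sigma>0$, the function $\beta^2v^HG(s)v$ is bounded and holomorphic on $\operatorname{Re}s\ge\sigma$. Its real part is at least $-m-\theta\sigma$ on the boundary, and hence on the whole half-plane. Letting $\sigma\downarrow0$ gives $\beta^2\nu(G)\le m$, a contradiction.

Thus $m'=-\operatorname{Re}v^HT(s_0)v>m$ for some $s_0\in\mathbb C_+$ and some unit vector $v$. After a small perturbation, all entries of $v$ are nonzero.

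*Step 2: Construction of the game.* For part 1), put $p=\imath(T(s_0)+m'I)v$, so that $v^Hp$ is real. Write $\bar v_ip_i=\alpha_i+\imath\sigma_i$ with real $\alpha_i,\sigma_i$. Then $\sum_i\sigma_i=0$. Define a Hermitian matrix $K$ with zero diagonal by

$$\bar v_iK_{ij}v_j=\frac{\alpha_i+\alpha_j}{N-2}-\frac{\sum_k\alpha_k}{(N-1)(N-2)}+\imath\,\frac{\sigma_i-\sigma_j}{N},\qquad i\ne j .$$

Summing over $j\ne i$ gives $\alpha_i+\imath\sigma_i$, so $Kv=p$. The matrix $A=m'I+\imath K$ has the required properties, since $(A+T(s_0))v=0$.

For part 2), put $p=-(T(s_0)+mI)v$, so that $v^Hp>0$. Take $A=mI+pp^H/(v^Hp)$. Again $(A+T(s_0))v=0$, and now $F$ is the gradient of $\frac12x^HAx$.

*Step 3: Finite $\varepsilon$.* Let $y^i(0)=x_0$ for every $i$. Put

$$\phi_i=\textstyle\sum_jA_{ij}y_j^i+\beta\lambda_i,\qquad H=(sI+\varepsilon L)^{-1}\Xi^{-1},\qquad D=\operatorname{diag}(H_{ii}).$$

The Laplace transform of (2) is $\hat y_j^i=x_{0,j}/s-H_{ij}\hat\phi_j$, and $\hat\lambda=\beta G\hat x$. With $\circ$ denoting the entrywise product,

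$$\hat x=x_0/s-D\hat\phi,\qquad\big(I+A\circ H+\beta^2GD\big)\hat\phi=(A+\beta^2G)x_0/s .$$

As $\varepsilon\to\infty$, $H\to1_N1_N^T/(\theta s)$ locally uniformly on $\mathbb C_+$. The determinant of $A+T(s)$ is not identically zero, because $G$ is proper. Consequently, on a small circle around $s_0$,

$$\hat x(s)\to\theta\,(A+T(s))^{-1}x_0\quad\text{uniformly}.$$

For a suitable $x_0$, the limit has a pole at $s_0$, so its integral against some power of $s-s_0$ over this circle is nonzero. The same holds for $\hat x$ for all large $\varepsilon$. Therefore $\hat x$ has a pole in $\mathbb C_+$, which proves both conclusions. ■

## Appendix C
## Proof of Theorem 1

*Part 1).* For each scalar constraint, (4) evolves on $\mathbb R^N\times\mathcal D$ and has the equilibrium $(\lambda^*1_N,\Xi^{-1}u^*)$. This realization is controllable because $u$ actuates all of $\lambda$ and $L\mathbb R^N=\mathcal D$. It is observable because $\lambda\equiv0$ and $u\equiv0$ force $z\equiv0$. Lemmas 1 and 2 give convergence.

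For the exponential rate, it remains to check that the free motion on $\mathcal D^2$ is exponentially stable. Its eigenvalues are the roots of $s^2+a\ell(s+1)$, where $Lv=\ell v$ and $\ell\ne0$. These roots are nonzero, and

$$(\Xi v)^HG_a(s)\,\Xi v=\frac{s\,\|v\|_\xi^2}{s^2+a\ell(s+1)} .$$

A root in $\mathbb C_+$ would give $\nu(a)=\infty$. At a purely imaginary root $s_0$, the residue is $\|v\|_\xi^2(s_0+1)/(s_0+2)$, which is not real. The real part of the function would then be unbounded below in $\mathbb C_+$, again giving $\nu(a)=\infty$. Both cases are excluded.

*Part 2).* Since $\nu(a)>0$, part 1) of Theorem 2, which is proved independently, implies $N\ge3$. Under (W1), the claim is Lemma 3.

Under (W2), take the game from Lemma 3. The state $X=(y,\lambda,z)$, with $z\in\mathcal D$, satisfies $\dot X=(\mathsf M+\Delta(t))X$. Here $\Delta(t)\to0$, and $\mathsf M$ has an eigenvalue in $\mathbb C_+$. Choose $\sigma>0$ below the real part of this eigenvalue and different from the real parts of all eigenvalues.

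By the inertia theorem [18, Ch. 2], there is a Hermitian matrix $P$, having a positive eigenvalue, such that

$$(\mathsf M-\sigma I)^HP+P(\mathsf M-\sigma I)\succ0 .$$

For some $t_0$ and all $t\ge t_0$, it follows that $\frac{d}{dt}X^HPX\ge2\sigma X^HPX$. A solution with $X(t_0)^HPX(t_0)>0$ grows exponentially, and it extends backward to $t=0$.

Its actions are unbounded. Indeed, the estimates of $x_j$ obey a stable grounded-Laplacian system driven by $x_j$, so bounded actions would give bounded $y$. The matrix $\mathsf M$ is observable from $y$, because $B_i=\beta I_2$. As $\Delta\to0$, this gives $\|X(t)\|^2\le C\int_t^{t+1}\|y\|^2$ for large $t$. Thus $X$ would be bounded, a contradiction. ■

## Appendix D
## Proof of Theorem 2

*Part 1).* If $\Xi L$ is symmetric, it is positive semidefinite. The matrix inverted in (5) then has a positive definite Hermitian part on $\mathbb C_+$, and so does its inverse.

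For the other parts, separate the consensus mode:

$$G_a(s)=\frac{1_N1_N^T}{\theta s}+\frac{s}{a(s+1)}R(\sigma),\qquad\sigma=\frac{s^2}{a(s+1)}. \tag{9}$$

Here $R(\sigma)=(\sigma I+L)^{-1}\Pi\,\Xi^{-1}$, with the inverse taken on $\mathcal D$. Thus $R(0)=\Gamma$.

For $\operatorname{Re}\sigma>-\delta$ and a unit vector $v$, put $p=R(\sigma)v$. Then $v^Hp=\langle(\sigma I+L)p,p\rangle_\xi$. The definition of $\delta$ and the Cauchy–Schwarz inequality give

$$\operatorname{Re}\,v^HR(\sigma)v\ge(\delta+\operatorname{Re}\sigma)\|p\|_\xi^2,\qquad|v^HR(\sigma)v|\le\frac1{\xi_{\min}(\delta+\operatorname{Re}\sigma)}. \tag{10}$$

*Part 2).* The matrix $\Gamma$ is symmetric exactly when $\Xi L$ is. Moreover, $\Gamma\xi=0$ and $\xi^T\Gamma=0$. Hence there is a unit vector $v$ with $1_N^Tv=0$ such that $\zeta_0=v^H\Gamma v$ has positive imaginary part. By (10), its real part is also positive.

Take $s=\imath\omega$ with $\omega=\tau\min\{1,\sqrt a\}$. Then $|\sigma|\le\tau^2$, and (9) gives

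$$v^HG_a(\imath\omega)v=\frac{\imath\omega}a\big(\zeta_0+O(\tau)\big),$$

uniformly in $a$. For a small fixed $\tau>0$, this number lies in the open second quadrant, with real part at most $-\omega\operatorname{Im}\zeta_0/(2a)$. By continuity from $\mathbb C_+$, this proves the lower bound on $\nu(a)$.

In addition, $\xi^TG_a(\imath\omega)\xi=\theta/(\imath\omega)$ lies on the negative imaginary axis. The segment joining the corresponding two points of the numerical range therefore crosses the negative real axis transversally, away from zero. The crossing persists when $\imath\omega$ is moved to a nearby $s_0\in\mathbb C_+$ and $\theta s_0/\beta^2$ is added, provided that $\beta$ is large.

The numerical range is convex [18, Ch. 1]. Hence that of $T(s_0)/\beta^2$ contains a real number below $-m/\beta^2$ for all large $\beta$. Part 2) of Lemma 3 supplies a potential game, and the argument of Appendix C covers (W2).

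*Part 3).* Since $a\sigma=s-1+1/(s+1)$, one has $\operatorname{Re}\sigma\ge-1/a$ whenever $\operatorname{Re}s\ge0$. If $a\delta>1$, the second term of (9) is therefore holomorphic and bounded on the closed right half-plane. The first term has a positive semidefinite Hermitian part on $\mathbb C_+$, and this part vanishes on the imaginary axis. The minimum principle gives

$$a\nu(a)=\sup_{\omega\in\mathbb R,\ \|v\|=1}-\operatorname{Re}\Big[\frac{\imath\omega}{1+\imath\omega}\,v^HR(\sigma)v\Big]. \tag{11}$$

The factor $\imath\omega/(1+\imath\omega)$ traces the circle with diameter $[0,1]$. Thus, for every $\zeta\in\mathbb C$,

$$\sup_{\omega}-\operatorname{Re}\Big[\frac{\imath\omega}{1+\imath\omega}\zeta\Big]=\frac{|\zeta|-\operatorname{Re}\zeta}2. \tag{12}$$

Equations (10)–(12) give the upper bound on $\nu(a)$.

Finally, let $a\to\infty$. For $|\omega|\le\sqrt a$, one has $|\sigma|\le a^{-1/2}$, so $R(\sigma)\to\Gamma$ uniformly. For $|\omega|>\sqrt a$, the factor in (11) is $1+O(a^{-1/2})$. By (10), the expression maximized in (11) is then at most $O(a^{-1/2})$. Hence (12) gives $a\nu(a)\to\chi$. ■

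## Appendix E
## Proof of Theorem 4

Let $\mathbb D=\{\ell:|\ell-1|<1\}$, and let $\operatorname{ord}$ denote the order of vanishing at zero. The following fact belongs to the local theory of stable polynomials; see [19]. A proof is included.

*Lemma 5:* Let a polynomial $P(s,\ell)$ have no zero in $\mathbb C_+\times\mathbb D$. If neither $P(\cdot,0)$ nor $P(0,\cdot)$ vanishes identically, then $\operatorname{ord}P(\cdot,0)=\operatorname{ord}P(0,\cdot)$.

*Proof:* Assume that $P(0,0)=0$, since otherwise both orders are zero. The Newton polygon joins $(\operatorname{ord}P(\cdot,0),0)$ to $(0,\operatorname{ord}P(0,\cdot))$. Take an edge whose normal $(j,k)$ consists of coprime positive integers. Let $P_0$ be the sum of the terms of $P$ on this edge.

As $t\downarrow0$, the polynomial $P(t^js,t^k\ell)$, divided by a suitable power of $t$, tends locally uniformly to $P_0$. The discs $t^{-k}\mathbb D$ exhaust $\mathbb C_+$. By Hurwitz's theorem, $P_0$ has no zero in $\mathbb C_+^2$.

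On the other hand, $P_0$ is a monomial times a polynomial in $s^k/\ell^j$ that has a nonzero root. If $j+k\ge3$, then $s^k/\ell^j$ takes every nonzero value on $\mathbb C_+^2$, a contradiction. Hence every edge has $j=k=1$, and the two orders agree. □

Write $h=\mathsf n/\mathsf p$ with coprime polynomials in $(s,\ell)$. Since $\mathsf p$ divides $\det(sI-\mathsf A(\ell))$, it can be taken monic in $s$, and $\deg_s\mathsf n\le\deg_s\mathsf p\le r$.

Suppose that either part of the theorem fails. Lemma 4 then applies to infinitely many nonzero values of $\ell$, and it yields

$$\mathsf n(0,\cdot)\equiv0,\qquad\mathsf p(0,\cdot)\not\equiv0,\qquad h(\cdot,0)\text{ has a pole at }s=0. \tag{13}$$

The middle statement follows from the first by coprimality.

*Part 1).* The nonzero eigenvalues of a triangle are $\frac32(\alpha+\alpha')\pm\frac{\sqrt3}2\imath(\alpha-\alpha')$. They therefore fill an open subset $O$ of $\mathbb C$. As $r\le2$, (13) gives $\mathsf n=\mathsf n_1(\ell)s+\mathsf n_2(\ell)s^2$. For $\ell\in O$ with $\mathsf p(0,\ell)\ne0$,

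$$h(s,\ell)=\frac{\mathsf n_1(\ell)}{\mathsf p(0,\ell)}\,s+O(s^2).$$

Since $\operatorname{Re}h(\cdot,\ell)\ge0$ on $\mathbb C_+$, the coefficient of $s$ is real. A rational function that is real on an open set is constant. Hence $\mathsf n_1=c\,\mathsf p(0,\cdot)$ for a constant $c$.

The pole in (13) requires $\mathsf p(0,0)=0$. Consequently $\mathsf n_1(0)=0$, and $\mathsf n(s,0)=\mathsf n_2(0)s^2$. Because $\mathsf p(\cdot,0)$ is monic of degree at most two, $h(\cdot,0)$ is bounded near zero. This contradicts (13).

The balanced digraphs with $\delta>\delta_0$ include all triangles with $\frac32(\alpha+\alpha')>\delta_0$. By Theorem 3, filter (6) with $a=1/\delta_0$ is $\infty$-valid on all these digraphs. The least order is thus three.

*Part 2).* The eigenvalues of infinitely many directed rings are dense in $\partial\mathbb D$. Coprime polynomials in two variables have finitely many common zeros. Lemma 4 therefore shows that $\mathsf p(\cdot,\ell)$ has no root in $\mathbb C_+$ for a dense set of $\ell\in\partial\mathbb D$. By continuity of the roots $s_k(\ell)$, this holds on all of $\partial\mathbb D$.

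For each $t\ge0$, the sum $\sum_ke^{ts_k(\ell)}$ is entire in $\ell$, being the trace of the exponential of $t$ times a companion matrix. Its modulus is at most $r$ on $\partial\mathbb D$, and hence on $\overline{\mathbb D}$. Its Laplace transform $\sum_k1/(s-s_k(\ell))$ therefore has no pole in $\mathbb C_+$. Thus $\mathsf p$ has no zero in $\mathbb C_+\times\overline{\mathbb D}$.

For fixed $s\in\mathbb C_+$, the function $h(s,\cdot)$ is now holomorphic on $\overline{\mathbb D}$. The bound $\operatorname{Re}h\ge-1/\bar\gamma$ extends from the circle to the disc by the minimum principle. Fix $\kappa>1/\bar\gamma$, and put $\mathsf q=\mathsf n+\kappa\mathsf p$. Then $\mathsf q$ has no zero in $\mathbb C_+\times\mathbb D$.

By (13), $\mathsf q(0,\cdot)=\kappa\,\mathsf p(0,\cdot)\not\equiv0$ and $\mathsf q(\cdot,0)\not\equiv0$. Applying Lemma 5 to $\mathsf q$ and to $\mathsf p$ gives

$$\operatorname{ord}\mathsf q(\cdot,0)=\operatorname{ord}\mathsf q(0,\cdot)=\operatorname{ord}\mathsf p(0,\cdot)=\operatorname{ord}\mathsf p(\cdot,0).$$

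Hence $h(s,0)+\kappa=\mathsf q(s,0)/\mathsf p(s,0)$ is bounded near $s=0$, contradicting (13). ■

## References

[1] Y. Zhu, W. Yu, W. Ren, G. Wen, and J. Gu, "Generalized Nash equilibrium seeking via continuous-time coordination dynamics over digraphs," *IEEE Trans. Control Netw. Syst.*, 2021, doi: 10.1109/TCNS.2021.3056034.

[2] F. Facchinei and C. Kanzow, "Generalized Nash equilibrium problems," *4OR*, vol. 5, no. 3, pp. 173–210, 2007.

[3] D. Gadjov and L. Pavel, "A passivity-based approach to Nash equilibrium seeking over networks," *IEEE Trans. Autom. Control*, vol. 64, no. 3, pp. 1077–1092, 2019.

[4] M. Bianchi and S. Grammatico, "Continuous-time fully distributed generalized Nash equilibrium seeking for multi-integrator agents," *Automatica*, vol. 129, 2021.

[5] W. Li and L. Pavel, "Passivity-based gradient-play dynamics for distributed generalized Nash equilibrium seeking," arXiv:2408.12536.

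[6] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, vol. 59, no. 3, pp. 781–786, 2014.

[7] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, pp. 254–264, 2015.

[8] Z. Deng and X. Nian, "Distributed generalized Nash equilibrium seeking algorithm design for aggregative games over weight-balanced digraphs," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 30, no. 3, pp. 695–706, 2019.

[9] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," arXiv:1905.03468.

[10] Y. Tang, P. Yi, Y. Zhang, and D. Liu, "Nash equilibrium seeking over directed graphs," arXiv:2005.10495.

[11] M. Bianchi and S. Grammatico, "Nash equilibrium seeking under partial-decision information over directed communication networks," arXiv:2009.04981.

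[12] X. Cai, X. Nan, and B. Gao, "Distributed event-triggered generalized Nash equilibrium seeking for aggregative games on unbalanced digraphs," *Arch. Control Sci.*, vol. 32, no. 4, pp. 783–800, 2022.

[13] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709.

[14] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

[15] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input–output maps," *Automatica*, vol. 97, pp. 58–63, 2018.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Upper Saddle River, NJ, USA: Prentice-Hall, 2002.

[17] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus," *IEEE Control Syst. Mag.*, vol. 39, no. 3, pp. 40–72, 2019.

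[18] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge, U.K.: Cambridge Univ. Press, 1991.

[19] G. Knese, "Integrability and regularity of rational functions," *Proc. London Math. Soc.*, vol. 111, no. 6, pp. 1261–1306, 2015.
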